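# Dynamic MPC Maximal Matching against an Oblivious Adversary with Constant Rounds, Constant Active Machines and Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic MPC model, a graph of size $N$ is stored on $O(\sqrt N)$ machines of $O(\sqrt N)$ words each. Italiano, Lattanzi, Mirrokni and Parotsidis maintain a $(2+\epsilon)$-approximate matching in this model with $O(1)$ rounds per update, polylogarithmically many active machines and polylogarithmic communication. We maintain a *maximal* matching with $O(1)$ rounds, $O(1)$ active machines and polylogarithmic communication, and we change only $O(1)$ matching edges per update. The algorithm is randomized, uses a coordinator and starts from the empty graph. With high probability, the bounds hold for every update of a polynomially long sequence chosen by an oblivious adversary.

## 1 Introduction

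A graph that is too large for one computer is usually also too large to be processed again after each change. Italiano et al. [12] introduced the dynamic Massively Parallel Computation (DMPC) model to study this situation. The model charges an update for its rounds, for the machines that are active in a round, and for the words sent in a round. It asks for worst-case bounds, because the machines are shared with other applications.

For matching, [12] gives a choice between two costs. One algorithm keeps a maximal matching on $O(1)$ active machines, but sends $O(\sqrt N)$ words per round. Another [12, Theorem 6.1] sends $\tilde O(1)$ words, but activates $\tilde O(1)$ machines and keeps only a $(2+\epsilon)$-approximate matching. We show that, against an oblivious adversary, one algorithm can have the better guarantee in each respect.

**Related work.** Sequentially, maximal matching has amortized update time $O(\log n)$ [2], and even $O(1)$ [17], against an oblivious adversary. Charikar and Solomon [7] obtained polylogarithmic worst-case time for an almost-maximal matching; their algorithm underlies [12, Theorem 6.1]. Bernstein, Forster and Henzinger [4] obtained polylogarithmic worst-case time for a maximal matching by switching among several matchings. A footnote in [12] remarks that their algorithm can be adapted to $O(1)$ rounds and $\tilde O(1)$ active machines, with an output that may change completely in one update. Behnezhad et al. [3] maintain the random greedy matching in polylogarithmic expected time. The recent deterministic algorithm of Chuzhoy, Khanna and Song [8] takes $n^{1/2+o(1)}$ amortized time.

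Later parallel work has concentrated on batches of updates. Nowicki and Onak [15] update a maximal matching in $O(1)$ MPC rounds per batch, allowing $\Theta(m)$ communication per round. The shared-memory algorithms of [5, 10] have polylogarithmic depth and amortized work bounds. None of these results combines subpolynomial communication with a constant worst-case number of machine activations per update.

**Our results.** We maintain a maximal matching with $O(1)$ rounds per update, $O(1)$ active machines and $\tilde O(1)$ communication per round, using the same memory as [12] (Theorem 5.7). There is a single output matching, and each update changes $O(1)$ of its edges. The bounds hold with high probability for all updates of an oblivious, polynomially long sequence that starts from the empty graph. We use a coordinator, as the maximal matching algorithm of [12] does; its $(2+\epsilon)$-approximate algorithm does not need one.

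*Table 1. Matching in the DMPC model. Every row but the first assumes an oblivious adversary.*

| Matching | #rounds | #active machines | Commun. per round | Comments |
|---|---|---|---|---|
| Maximal [12, §3] | $O(1)$ | $O(1)$ | $O(\sqrt N)$ | Deterministic, coordinator |
| $(2+\epsilon)$-approx. [12, Thm 6.1] | $O(1)$ | $\tilde O(1)$ | $\tilde O(1)$ | No coordinator |
| Maximal, footnote in [12] | $O(1)$ | $\tilde O(1)$ | $\tilde O(1)$ | Output may change entirely |
| Maximal, simulating [17] | $O(1)$ | $O(1)$ | $O(1)$ | Amortized only |
| **Maximal, this paper** | $O(1)$ | $O(1)$ | $\tilde O(1)$ | Worst case w.h.p., coordinator |

*Techniques.* A vertex that loses its mate can contact only constantly many machines, so it cannot search its neighborhood. We give it one of two substitutes in advance. Either it is kept informed about its free neighbors, or it knows many neighbors that it can steal because their mates are kept informed. The structure that provides this is computed for a delayed copy of the graph, which lets us group its memory accesses by machine.

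We borrow several ideas. Stealing a mate comes from [2, 14], and degree reduction by greedy matching on samples from [6, 13]. Truncated knowledge of the levels of neighbors appears in [2, 3], background work per level in [7], and a log of recent changes at a coordinator in [12].

**Road map.** Section 2 describes the model and our communication tools. Section 3 defines a random level-decomposition, and Section 4 shows how to update it. Section 5 gives the matching algorithm.

## 2 The model

We are given an upper bound $N$ on $n+m$. There are $O(\sqrt N)$ machines, each holding $O(\sqrt N)$ words of $O(\log N)$ bits. A machine is active in a round if it sends or receives a message. The graph starts with no edges and undergoes at most $N^\gamma$ updates, for a constant $\gamma$. The updates are fixed independently of our random bits. A reinserted edge counts as a new edge. An edge is *present* if it has not been deleted. The *status* of a vertex says whether it is matched or free in the output matching $M$.

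Let $L$ be the least power of two that is at least $C\log_2N$, and let $S$ be the least power of two that is at least $\sqrt N$. Put
$$T=SL^4,\qquad \Delta=64TL^2 .$$
We assume that $N$ is large, and $\tilde O$ hides powers of $L$. "W.h.p." means with probability $1-N^{O(1)}e^{-\Omega(L)}$, where the hidden constants do not depend on $C$. We use polynomially many such events, so for a large constant $C$ they all hold with probability at least $1-N^{-\gamma}$.

**Probes and writes.** We use a coordinator, which receives the updates, together with $\tilde O(1)$ *helpers* and $S$ *storage machines*. Data is kept in *records*, which an $L$-wise independent hash function assigns to storage machines. We use the following bound [16]:

> (H) A sum of $L$-wise independent variables in $[0,1]$, with mean at most $\mu$ where $\mu\ge L$, exceeds $3\mu$ with probability $e^{-\Omega(L)}$.

Our records obey size bounds that do not depend on the hash function, are $O(S/L)$ each, and sum to $O(N)$. By (H), every storage machine holds $O(S)$ words w.h.p.

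A *probe* asks one storage machine a question and receives an answer, each of $\tilde O(1)$ words. A *write* sends a record an instruction of $\tilde O(1)$ words and gets no answer. We buffer writes as in [1], using the longest-queue rule of [9].

**Lemma 2.1.** *An update with $O(1)$ probes and $\tilde O(1)$ writes takes $O(1)$ rounds, $O(1)$ active machines and $\tilde O(1)$ communication. Every probe sees all earlier writes.*

*Proof.* Suppose that we repeatedly add at most $W$ words to some queues and then empty a longest queue. Let $x_j$ be the queue lengths and consider $\sum_j2^{x_j/W}$. The addition raises this sum by at most its largest term. The emptying lowers it by at least that term minus one. So over polynomially many steps every length is $O(WL)$, even if further queues are emptied.

Let $W=\tilde O(1)$ bound the words written per update. Divide the storage machines evenly among $WL^2$ helpers. The coordinator has a queue for each helper, and empties a longest one after each group of writes between probes. A helper has a queue for each of its machines, and empties a longest one after each delivery. These queues have lengths $O(WL)$ and $O(WL^2)$, respectively, so they fit in memory. A probe travels through the appropriate helper and empties both queues on its path. ∎

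**Files and batches.** The helpers also store files of total size $\tilde O(S)$, in blocks of $B$ words. The coordinator moves $O(1)$ blocks per update. For a sufficiently large $B=\tilde O(1)$, any prescribed polylogarithmic number of scans and merge sorts takes at most $S$ updates.

A *batch* is a file of questions to records, where questions and answers have total size $\tilde O(S)$. After sorting the questions by storage machine, we answer a batch in $O(S)$ updates with one probe per update.

**Bounding the degrees.** We truncate degrees as in [12, 18]. Each vertex $u$ selects $\min(\deg u,\Delta)$ incident edges, and it replaces a selected edge only when that edge is deleted. Let $H$ consist of the edges selected by both endpoints. Using doubly linked lists of unselected edges, an input update costs $O(1)$ probes and causes at most three updates of $H$. These do not depend on our random bits.

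Call a vertex *large* if its current degree in $H$ is at least $\Delta/2$. An edge outside $H$ has an endpoint of input degree above $\Delta$. There are at most $2N/\Delta\le\Delta/2$ such vertices, so each of them is large. It therefore suffices to maintain a maximal matching of $H$ that covers all large vertices.

From now on, edges and updates refer to $H$. A *phase* consists of $T$ consecutive updates.

**The cache.** The cache stores present edges together with the current statuses of their endpoints. An edge cached in phase $k$ stays until it is deleted or phase $k+4$ ends.

**Lemma 2.2.** *Within the bounds of Lemma 2.1, w.h.p., an update can cache $\tilde O(1)$ edges whose endpoints have known statuses, report $O(1)$ deletions and status changes, and ask $O(1)$ times for the smallest free cached neighbor of a vertex.*

*Proof.* Use a separate structure for the $\tilde O(S)$ edges cached in each phase. An $L$-wise independent hash function $f$ assigns vertices to $Q=\tilde O(1)$ helpers, and helper $f(u)$ stores the cached edges at $u$. Helpers are contacted in round-robin order and also on demand. At each contact, a helper receives the $\tilde O(1)$ operations it has missed.

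If $u$ then has more than $S/L$ stored edges, it is declared *big*, and its helper stops storing edges for it. There are $\tilde O(1)$ big vertices. The coordinator stores the edges between big vertices. For every big $u$ and helper $j$, it also stores the smallest free cached neighbor $x$ of $u$ that is not big and has $f(x)=j$.

Helper $f(u)$ supplies this data when $u$ becomes big. The coordinator adjusts it directly when an edge is cached. After a deletion or a status change, it contacts the helpers of the vertices involved. Every contacted helper reports its minima afresh. A query is thus answered by the coordinator if $u$ is big, and by $f(u)$ otherwise.

The answers do not depend on $f$, so neither do the cached edges. By (H), for a suitable $Q$ every helper holds $O(S)$ words. ∎

## 3 A random level-decomposition

This section concerns a fixed graph $H$ of maximum degree at most $\Delta$. We write $\deg(u,X)$ for the number of neighbors of $u$ in $X$. Define
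$$\theta_i=\frac{64T}{2^{\lfloor i/L\rfloor}},\quad d_i=L^2\theta_i,\quad b=3L,\quad c=24L\log_2L,\quad K=L^9 .$$
Let $h$ be the first index with $\theta_h=L^{24}$. Then $b<c<h\le L^2$, $d_0=\Delta$, $\theta_b=8T$ and $\theta_{i+c}=\theta_i/L^{24}$.

**Construction.** For each *stage* $0\le i<h$, each edge is independently *sampled* with probability $1/(4d_i)$ and *tested* with probability $L/\theta_i$. These choices are made when the edge is inserted. Each vertex also has an independent uniform value $g(u)\in[0,1]$, of which $O(\log N)$ bits are needed.

Start with $V_0=F_0=V$. In stage $i$, let $M_i$ be the greedy matching, in lexicographic order, of the sampled edges inside $V_i$. A vertex is *light* in stage $i$ if fewer than $L$ of its edges into $V_i$ are tested in that stage. Put
$$V_{i+1}=V_i\setminus V(M_i),\qquad F_{i+1}=V_{i+1}\cup\{u\in F_i: u\text{ is light in stage }i\}.$$
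Let $a(u)=\max\{i:u\in V_i\}$. The *level* of $u$ is $\ell(u)=\max\{i:u\in F_i\}$, so $\ell(u)\ge a(u)$. A vertex is *top* if its level is below $b$. We also use the following terms.

- The *home edge* of $u\notin V_h$ is its edge in $M_{a(u)}$.
- The *out-list* $\mathrm{out}(u)$ is the set of edges from $u$ to $F_{\ell(u)}$. Every edge is in the out-list of at least one endpoint.
- The set $\Phi$ consists of $F_h$ and of both endpoints of every edge $\{x,y\}\in M_i$ with $\min(g(x),g(y))\le 8K/\theta_i$. A vertex $u\in\Phi$ *watches* the other endpoint of each edge in $\mathrm{out}(u)$.
- If $\ell(u)=i<h$, the *hubs* of $u$ are its neighbors $w\in V_{\max(i,b)}$ with $g(w)\le8K/\theta_i$.

Since $\theta_i$ is nonincreasing, every hub lies in $\Phi\cap V_b$. So does the other endpoint of its home edge, if it has one.

**Lemma 3.1.** *Run the greedy process from some stage onward on graphs $H$ and $H'$, with the same random choices, starting from vertex sets $W$ and $W'$. The two sets of surviving vertices always differ in at most $|W\triangle W'|+2s$ vertices, where $s$ counts the edges of $H\triangle H'$ sampled so far.*

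*Proof.* Suppose that only one run takes a common edge. Then one of its endpoints was available only in that run, and it leaves the difference. At most the other endpoint enters the difference. An edge of $H\triangle H'$ is taken at most once and adds at most two vertices. ∎

**Lemma 3.2.** *W.h.p. the following hold for all $u$ and $i$.*

*(a) If $u$ is light in stage $i$, then $\deg(u,V_i)\le2\theta_i$. Otherwise $\deg(u,V_i)\ge\theta_i/2$.*

*(b) If $u\in F_i$, then $\deg(u,V_i)\le d_i$.*

*(c) The edges inside $V_i$ sampled in stage $i$ form components of at most $L$ vertices.*

*(d) $|V\setminus V_b|\le T$. Hence a vertex that is not top has degree at most $\Delta/8+T$.*

*Proof.* Part (a) is a Chernoff bound, as the tests are independent of $V_i$.

Part (b) is trivial for $i<L$, and it follows from (a) if $u\notin V_i$. For the remaining case, let $W$ be the survivors of the first $i$ stages on $H-u$. If $u\in V_i$, then $V_i=W\cup\{u\}$, and no edge from $u$ to $W$ was sampled in stages $i-L,\dots,i-1$. These samples are independent of $W$, and each has probability at least $1/(8d_i)$. If $\deg(u,W)>d_i$, they all fail with probability at most $e^{-L/8}$.

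For (c), condition on $V_i$ satisfying (b). A search that finds more than $L$ vertices meets $L$ sampled edges among the first $Ld_i$ edges it examines. The expected number is at most $L/4$.

For (d), the expected number of edges sampled before stage $b$ is at most $3LN/\Delta<T/8$. Apply a Chernoff bound, and then (b) with $d_b=\Delta/8$. ∎

The set $F_j$ also contains vertices that were matched before stage $j$. The next lemma shows that they do not increase degrees by much.

**Lemma 3.3.** *W.h.p., $\deg(w,F_j)\le L^5\theta_j$ for every $j$ and every $w\in F_j$.*

*Proof.* Fix $w$ and $i<j$. Let $X_i$ be the set of neighbors $u\in V_i$ of $w$ such that $\deg(u,V_r)\le2\theta_r$ for all $i\le r<j$. For a set $A$ of $L$ neighbors of $w$, define the events
$$\mathcal E_A:\ A\subseteq X_i\text{ and }\deg(w,V_j)\le d_j,\qquad \mathcal E'_A:\ A\subseteq V_j\text{ and }\deg(w,V_j)\le2d_j .$$
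We claim that $\Pr[\mathcal E_A]\le e^{2L}\Pr[\mathcal E'_A]$.

Condition on all samples before stage $i$, and on all samples of edges that avoid $A$. This determines the survivors $W_r$ of the process that starts stage $i$ from $W_i=V_i\setminus A$. By Lemma 3.1, $|V_r\triangle W_r|\le L$ for every outcome of the remaining samples. If $\mathcal E_A$ is still possible, it follows that $A\subseteq V_i$, that $\deg(w,W_j)\le d_j+L$, and that $\deg(u,W_r)\le2\theta_r+L$ for all $u\in A$ and $i\le r<j$.

At most $4L\theta_r$ edges then join $A$ to $W_r\cup A$. The probability that none of them is sampled in stage $r$, for every $i\le r<j$, is at least
$$\prod_r\Bigl(1-\frac1{4d_r}\Bigr)^{4L\theta_r}\ge e^{-2h/L}\ge e^{-2L}.$$
In that case $V_r=W_r\cup A$ for all $i\le r\le j$, so $\mathcal E'_A$ holds. This proves the claim.

At most $\binom{2d_j}{L}$ of the events $\mathcal E'_A$ hold simultaneously. Markov's inequality therefore gives
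$$\Pr\bigl[|X_i|\ge32d_j\text{ and }\deg(w,V_j)\le d_j\bigr]\le e^{2L}\binom{2d_j}{L}\Big/\binom{32d_j}{L}\le(e^2/16)^L\le2^{-L}.$$

Now let $w\in F_j$, so that $\deg(w,V_j)\le d_j$. A neighbor $u\in F_j\setminus V_j$ is light in stages $a(u),\dots,j-1$, and hence lies in $X_{a(u)}$. Thus $\deg(w,F_j)\le(1+32h)d_j\le L^5\theta_j$. ∎

**Lemma 3.4.** *Fix a set $D$ of edges. W.h.p. the following hold.*

*(a) Each vertex of $F_i$ has $O(L^6)$ edges into $F_i$ that are tested in stage $i$.*

*(b) Each vertex has $O(L^{11})$ hubs and is watched by $\tilde O(1)$ vertices.*

*(c) If $\ell(u)=i<h$ and at least $\theta_i/4$ edges outside $D$ join $u$ to $V_{\max(i,b)}$, then more than $K$ of them lead to hubs.*

*Proof.* All parts are Chernoff bounds. In (a), the tests of stage $i$ are independent of $F_i$, and the mean is at most $L^6$ by Lemma 3.3.

For the other parts, condition on all samples and tests. The expected number of hubs is at most $8Kd_i/\theta_i=8L^{11}$, and the mean in (c) is at least $2K$.

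Finally, for each $j\le\ell(x)$, a vertex $x$ has at most $L^5\theta_j$ neighbors of level $j$. For $j=h$ this is $\tilde O(1)$. For $j<h$, each of them is in $\Phi$ with probability at most $16K/\theta_j$. These events are independent for distinct home edges, and a home edge covers only two vertices. ∎

## 4 Maintaining a delayed level-decomposition

The *snapshot* $\Sigma_k$ is the decomposition of the graph as it was at the start of phase $k-1$. It is prepared during phase $k-1$ and used during phase $k$. The initial snapshots describe the empty graph. Unless stated otherwise, levels, home edges, out-lists and hubs refer to the snapshot in use.

The *label* of $u$ consists of $a(u)$, $\ell(u)$ and its home edge. These determine whether $u\in\Phi$, and we store that bit with the label. Let $Y_k$ be the set of vertices whose labels differ in $\Sigma_{k-1}$ and $\Sigma_k$.

Since the updates are oblivious, Section 3 applies to every snapshot, with $D$ the set of edges deleted by any given time. By Lemma 3.2(d), a vertex that is large in phase $k$ is top in $\Sigma_{k-2}$, $\Sigma_{k-1}$ and $\Sigma_k$.

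Call an edge *$i$-marked* if it is tested in stage $i$ or sampled in a stage at most $i$. This has probability between $L/\theta_i$ and $2L/\theta_i$, independently for different edges. Chernoff bounds give the following.

**Lemma 4.1.** *W.h.p., for all $i<h$, any $\theta_i$ consecutive updates involve at most $4L$ edges that are $i$-marked, and any $\theta_i/8$ consecutive deletions at one vertex include an $i$-marked edge.*

In particular, a phase involves $O(LT/\theta_i)$ edges that are $i$-marked.

**Bookkeeping.** Each edge has a record with its random choices. Each vertex $u$ has a *head* record and $L^9$ *part* records. Empty parts take no space.

- The head holds $g(u)$, the degree and label of $u$, its edge in $M$, its hubs, and the vertices that watch it. The last two lists are restricted to present edges.
- An edge $\{u,x\}$ has an entry in the part of $u$ given by a separate $L$-wise independent hash of $x$. The entry holds the edge's random choices, a presence bit, and the *view*
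$$\bigl(\min(\ell(x),\ell(u)),\ \min(a(x),\ell(u)+c)\bigr).$$
- If $u$ watches $x$, the entry also holds the current status of $x$. The head counts the free watched neighbors in each nonempty part.

A new label, view or hub-list item is written together with the phase from which it applies. During phase $k$, the values for $\Sigma_{k-1}$ and $\Sigma_k$ are both available. Older values, and edges deleted before phase $k-1$, are discarded when their machine is next contacted. The storage also contains a scratch array of $N$ cells.

By (H), a part has $O(S/L^3)$ entries. An entry takes $O(1)$ words, plus one word for each time its edge is sampled or tested. The latter number is $O(L^2)$ and has expectation $o(1)$. So the records satisfy the size bounds of Section 2 w.h.p.

When the status of $x$ changes, we probe its head, write to the vertices that watch it, and report the change to the cache. By Lemma 3.4(b), this takes $\tilde O(1)$ writes.

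**Lemma 4.2.** *During phase $k$, within the bounds of Lemma 2.1 per update, we can:*

*(i) write $\Sigma_{k+1}$ into the storage;*

*(ii) cache every present edge that enters an out-list in $\Sigma_{k+1}$, and every present edge in the new out-list of a vertex of $Y_{k+1}$;*

*(iii) give the coordinator the set $Y_{k+1}$, with new labels, current mates, and the presence bits of the new home edges.*

*Moreover, $|Y_{k+1}|=O(L^9T/\theta_h)$, and $O(L^8)$ of these vertices are top in $\Sigma_{k+1}$.*

*Proof.* Use unprimed symbols for $\Sigma_k$ and primed symbols for $\Sigma_{k+1}$. We obtain $H\triangle H'$ from a file of the previous phase's updates, and read the heads of its endpoints in a batch.

A vertex *changes at stage $i$* if $i$ is the first stage in which its edge in $M_i$, or its membership in $F_{i+1}$, differs between the snapshots. Such a vertex lies in $F_i\cap F'_i$. To *fetch* $u\in F_i$ at stage $i$ is to read its edges into $F_{\max(i-c,0)}$, which the views identify, and then the heads of their endpoints. By Lemma 3.3, these are at most $L^{29}\theta_i$ edges. An edge is *known* if it has been fetched or lies in $H\triangle H'$.

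We go through the stages in order, and we fetch every vertex at the stage at which it changes.

*Known neighborhoods.* Suppose that $u$ changed before stage $i$ or is fetched at stage $i$. We claim that all its edges into $F_i\cup F'_i$ are known. Consider such an edge $\{u,x\}\in H\cap H'$. For $v\in\{u,x\}$, let $j(v)$ be the stage at which $v$ changed if that is below $i$, and let $j(v)=i$ otherwise. Then $v\in F_{j(v)}$. If $j(u)\le j(x)$, the edge was read when $u$ was fetched. Otherwise it was read when $x$ was fetched.

*Computing stage $i$.* The *seeds* are the vertices of $V_i\triangle V'_i$, and the endpoints in $V_i\cup V'_i$ of edges of $H\triangle H'$ sampled in stage $i$. By Lemmas 3.1 and 4.1, there are $O(LT/\theta_i)$ seeds. We explore their components in both sampled graphs by breadth-first search, fetching each visited vertex that has not changed earlier. By Lemma 3.2(c), this takes $O(L)$ batches and visits a set $W$ of $O(L^2T/\theta_i)$ vertices.

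A seedless component of either sampled graph is contained in a component of the other. The latter either contains a seed or is identical to it. Hence $W$ is a union of components in both graphs, and the graphs agree outside $W$. We compute $M'_i$ on $W$; elsewhere it equals $M_i$.

A vertex of $F_i\cap F'_i$ can differ in lightness only if it has a tested edge that lies in $H\triangle H'$ or leads to $V_i\triangle V'_i$. All these edges are known. By Lemmas 3.4(a) and 4.1, there are $O(L^7T/\theta_i)$ such vertices, and we fetch those that have not changed earlier. We can now decide membership in $F'_{i+1}$ for all vertices that changed earlier or were fetched in this stage. No other vertex changes.

Summing the bound $O(L^7T/\theta_i)$ over $i<h$, and over $i<b$, gives the two bounds on $Y_{k+1}$. The fetched data has size $\tilde O(T)=\tilde O(S)$. Between batches we only join files, count edges, and run the greedy algorithm on components of at most $L$ vertices. This takes $\tilde O(1)$ sorts and scans.

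*Edges that are not known.* Let $\{z,x\}$ be such an edge with a changed endpoint. Let $z$ be an endpoint that changes first, at stage $i$. The edge was not fetched, so $\ell(x)<i-c$. As $x$ has not changed earlier and lies outside $F_i$, it never changes.

In both snapshots, the edge is in $\mathrm{out}(x)$ and not in $\mathrm{out}(z)$. Also, $z$ has the same membership in $V_j$ and $V'_j$ for every $j\le i$. It follows that both views, and the hub and watch relations along this edge, are unchanged. So all changes required by (i), and all edges required by (ii), are among the known edges.

*Installation.* A final batch reads current mates and presence bits. We attach them to the data and stream the result through the coordinator. All this takes $O(S)$ updates, so the coordinator can log the intervening updates and changes of $M$, and correct each item as it passes. It then issues the writes and cache insertions and keeps the data for (iii).

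In the same pass, we install the missing watches of $\Sigma_{k+1}$ and remove those that belong to neither $\Sigma_k$ nor $\Sigma_{k+1}$. The differences computed in this phase and the previous one identify both sets. Thus the installed watches always come from three consecutive snapshots.

There are $O(L^3)$ batches in total, so the work ends within $O(SL^3)<T$ updates. ∎

## 5 Fully-dynamic maximal matching with a constant number of active machines

**Overview.** We *open* a vertex once its out-list is in the cache. A vertex is *flexible* if it is not large and is either open or in $\Phi$. Otherwise it is *rigid*. A flexible vertex can find a free neighbor with $O(1)$ probes. A rigid vertex may be unable to do so, and we never leave it free.

**Invariant 5.1.** *Between updates, $M$ is maximal and covers every rigid vertex.*

A vertex with a home edge is *at home* if that edge is in $M$, and *away* otherwise. Every rigid vertex has a home edge. A rigid vertex that is away is *displaced*.

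A displaced vertex first steals one of its hubs. This works only while few vertices compete for hubs, so a background *job* soon gives it private neighbors, called *reserves*. Reserves are chosen at random. To destroy them, the adversary must delete so many edges that we can open the vertex with $O(1)$ probes per deletion. Top vertices are rarely displaced, and they always use hubs.

**Bookkeeping at the coordinator.** A vertex opened in phase $k$ stays open to the end of phase $k+2$. If its home edge has been deleted by then, it stays open until its label changes, which is at the latest when phase $k+3$ ends.

A vertex is *waiting* while it has an unfinished job. In addition, a top vertex waits until the end of phase $k+1$ if it belongs to $Y_k$ or is *alarmed* in phase $k$. Alarms are defined below.

The coordinator keeps a *table* of all vertices that are open, waiting, away or reserves, and of those received under Lemma 4.2(iii). It records their labels and mates, and which of their home edges and reserve edges are present. The coordinator sees every update and makes every change of $M$, probing the heads involved. Hence it can keep the table current.

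**Jobs.** A job belongs to a vertex $u$ of level $i$, where $b\le i<h$. If it starts in phase $k$, it refers to $\Sigma_k$ throughout. It has a stack of edges in the scratch array. To *pop* is to remove an edge from the stack and, if the edge is present, probe its endpoints and cache it. Put $j=\min(i+c,h)$. The job has three parts.

1. Scan the present edges $\{u,x\}\in\mathrm{out}(u)$. If $x\notin V_j$, or $x$ is currently a reserve of some vertex, cache the edge. Otherwise push it, and with probability $8KL^4/\theta_i$ make $x$ a reserve of $u$ until the end of phase $k+2$.
2. If fewer than $\theta_i/L^4$ edges were pushed, pop them all.
3. For each new reserve $w\notin V_h$, with home edge $\{w,w^*\}$, cache the present edges of $\mathrm{out}(w)$ and $\mathrm{out}(w^*)$, probing their endpoints one edge at a time. Then open $w$ and $w^*$.

As soon as the scan is over and the stack is empty, we open $u$. Note that no vertex is a reserve of two vertices at once.

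A *step* of a job uses $O(1)$ probes. A step of the scan reads up to $L^{12}$ further edges of the out-list from one part. It handles them in order, and stops after the first new reserve, which it probes at once. The views show whether $x\in V_j$.

The statuses needed during the scan come from the table. Reserves are in the table. A free vertex outside $V_j$ is also there, because it is away or has just changed its label. The last claim uses the fact, proved in Lemma 5.2, that a job ends by the next phase.

Each level has a first-in-first-out queue of jobs. The levels take turns, and one step is executed per update.

**Supporting procedures.**

- $\mathit{seat}(u)$, for a free rigid vertex $u$. If $u$ has a finished job from the current or previous phase, the candidates are the reserves of its latest such job. Otherwise they are the hubs of $u$. Choose a candidate $w$ whose edge to $u$ is present and that is not matched to a waiting vertex. Remove the matching edge at $w$, if any, and add $\{u,w\}$. If this frees a rigid vertex, seat it.
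- $\mathit{search}(u)$, for a free flexible vertex $u$. Look for a free neighbor in three places: in the cache; among the vertices that $u$ watches, using the counters in its head; and among the vertices that watch $u$ and appear in the table. If one is found, match it to $u$.

**Handling updates.** At the start of phase $k$, we open all vertices of $Y_k$. From the table we form the *return list*, consisting of the present home edges that are not in $M$.

An update begins as follows.

- $\mathit{insert}(e)$. Create the records and entries of $e$, probe its endpoints, and cache it.
- $\mathit{delete}(e)$. Mark $e$ as deleted. Remove it from $M$, the cache, the hub lists and the watches. Then do the following for each endpoint $u$.
  - If $\ell(u)<h$ and $e$ is $\ell(u)$-marked, then $u$ is *alarmed*. If $u$ is alarmed, is not top, and has no job from this phase, start a job for it.
  - Pop twice from each job of $u$ that is from this or the previous phase and has completed its scan.

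In both cases we continue with four steps.

1. Advance the work of Lemma 4.2, and execute one job step. If a job finishes and its vertex is displaced, remove that vertex's matching edge.
2. Take the next edge of the return list. If it is present, put it in $M$, removing the other matching edges at its endpoints.
3. Seat every free rigid vertex.
4. Call $\mathit{search}$ on each vertex that lost a mate in this update or is an endpoint of $e$, provided it is still free.

**Lemma 5.2.** *W.h.p., a job of $u$ at level $i$, started in phase $k$, has $O(L^{15})$ reserves and finishes within $\theta_i/8\le T$ updates. From then until the end of phase $k+1$, either it has opened $u$, or more than $K$ of its reserve edges are present.*

*Proof.* At most $d_i$ edges are pushed, so there are $O(KL^6)=O(L^{15})$ reserves w.h.p. By Lemma 3.3, the scan takes $O(\theta_i/L^7+L^9+L^{15})=O(\theta_i/L^7)$ steps. It therefore spans $O(\theta_i/L^5)$ updates.

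Part 3 has work to do only if $i+c<h$. In that case, each out-list it reads has at most $L^5\theta_{i+c}=\theta_i/L^{19}$ edges, a bound that also exceeds the number of parts. So the whole job takes $O(\theta_i/L^4)$ steps.

Divide time into blocks of $\theta_i/16$ updates. By Lemma 4.1, at most $8L$ jobs of level $i$ start in a block. They need $O(\theta_i/L^3)$ steps, and the next block offers $\Omega(\theta_i/L^2)$. By induction, they all finish by the end of that block.

For the last claim, fix a time $t$ after the job finishes and no later than the end of phase $k+1$. Suppose the stack is nonempty at time $t$, and let $z\ge\theta_i/L^4$ be the number of pushed edges. Fewer than $z/4$ deletions occurred during the scan. Fewer than $z/2$ occurred at $u$ afterwards, since each causes two pops. Hence at least $\theta_i/(4L^4)$ pushed edges are present at time $t$.

Presence at time $t$ is fixed in advance, and each pushed edge receives a fresh coin. The first $\theta_i/(4L^4)$ coins used for such edges are therefore independent, with $2K$ expected successes. W.h.p. more than $K$ succeed. Take a union bound over $u$, $k$ and $t$. ∎

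We prove the remaining lemmas and Invariant 5.1 together, by induction on time. Thus we may assume that earlier return lists were exhausted within their phases, and that earlier calls to $\mathit{seat}$ behaved as in Lemma 5.5.

A home edge leaves $M$ only through its deletion or a call to $\mathit{seat}$. Every present home edge common to $\Sigma_{k-1}$ and $\Sigma_k$ was in $M$ at some moment of phase $k-1$. This gives the following fact.

> (★) In phase $k$, a present home edge outside $M$ either has both endpoints in $Y_k$, or has an endpoint that was chosen by $\mathit{seat}$ in phase $k-1$ or $k$.

**Lemma 5.3.** *Let $x$ be displaced in phase $k$. If $x$ is top, then it is waiting. If $x$ is not large, then $x\notin Y_{k-1}\cup Y_k$, and its home edge was deleted in phase $k-1$ or $k$. In the latter case, the deletion alarmed $x$, and $x$ has not been open since just before it.*

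*Proof.* If $x\in Y_{k-1}\cup Y_k$, then $x$ is open. Being rigid, it is large. So it is top in both snapshots, and it is waiting.

Otherwise $x$ has the same label in $\Sigma_{k-2}$, $\Sigma_{k-1}$ and $\Sigma_k$. Suppose that its home edge $e$ is present. By (★), an endpoint of $e$ was recently chosen as a hub or as a reserve. In the first case, $x\in\Phi\cap V_b$. In the second case, $x\in V_b$, and a job from phase $k-2$ or later opened $x$. Either way $x$ is flexible, a contradiction.

So $e$ was deleted, and this happened in phase $k-1$ or $k$. The edge is sampled in stage $a(x)\le\ell(x)<h$, so its deletion alarmed $x$. If $x$ is top, it is therefore waiting. Had $x$ been open at any time since just before the deletion, it would still be open, and hence flexible unless large. ∎

**Lemma 5.4.** *At most $K$ vertices wait at any time. The table has size $O(S)$, and each return list has at most $T$ edges.*

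*Proof.* By Lemmas 4.1 and 5.2, each level has at most $8L$ unfinished jobs. Each top level has at most $8L$ alarms in two phases. By Lemma 4.2, $O(L^8)$ top vertices wait because of a changed label. The total is below $K=L^9$.

In any constant number of phases, there are $O(L^3T/\theta_h)$ jobs, $O(L^9T/\theta_h)$ label changes and $O(LT/\theta_h)$ deleted home edges. Each job has $O(L^{15})$ reserves. Only waiting vertices use hubs, and each has $O(L^{11})$ hubs per snapshot. By (★), this accounts for every away vertex, as well as for all open vertices and reserves. Their number is
$$O(L^{18}T/\theta_h)+\tilde O(1)=O(T/L^6)=o(S).$$
The same bound applies to the return list. ∎

The stacks of these jobs need $\sum_iO(LT/\theta_i)\,d_i=\tilde O(S)$ cells, so they fit in the scratch array.

**Lemma 5.5.** *Every call to $\mathit{seat}(u)$ finds a candidate, and the chosen vertex is flexible. Hubs are used only if $u$ is waiting. There is at most one recursive call.*

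*Proof.* The vertex $u$ is displaced. Let $i=\ell(u)$, and let $k$ be the current phase.

*There is a candidate.* By Lemma 5.4, it suffices to find more than $K$ candidates with present edges.

If $u$ uses reserves, it is not large. As it is rigid, its job has not opened it, and Lemma 5.2 applies.

Suppose that $u$ uses hubs and is top. It is waiting by Lemma 5.3. At most $2T$ edges have been deleted since the snapshot was taken, and $\theta_i\ge16T$. By Lemma 3.2(a,d), at least $\theta_i/2-3T\ge\theta_i/4$ of its edges into $V_b$ are present. Lemma 3.4(c) applies.

Suppose that $u$ uses hubs and is not top. By Lemma 5.3, its level is $i$ in phases $k-1$ and $k$, and it has a job from one of them. All such jobs are unfinished, so $u$ is waiting. By Lemma 5.2, they all started within the last $\theta_i/8$ updates. No earlier deletion at $u$ in these two phases was $i$-marked. By Lemma 4.1, $u$ has therefore lost at most $\theta_i/4$ edges since the snapshot was taken. Lemmas 3.2(a) and 3.4(c) apply again.

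*The chosen vertex $w$ is flexible, and so is its mate if $w$ is at home.* For a hub, both vertices lie in $\Phi\cap V_b$.

A reserve $w$ lies in $V_b$ in the snapshot of its job, so it is not large. If it had a home edge $\{w,w^*\}$ there, both endpoints lie in $V_b$ and were opened. If it had none, it is still in $\Phi$ or belongs to $Y_k$. A current home partner other than $w^*$ belongs to $Y_k$, so it is flexible or waiting. We never choose a vertex whose mate is waiting.

*The recursion stops.* Suppose that the mate $z$ of $w$ is rigid. Then $z$ is displaced and not waiting, so it is not top. We show that $w$ is a reserve of $z$.

By Lemma 5.3, $z$ has been rigid since just before its home edge was deleted. Applied at that moment, the same lemma shows that $z$ was at home, so the deletion freed it. Since then, only $\mathit{seat}(z)$ can have given it a mate: other calls to $\mathit{seat}$ and all searches choose flexible vertices, and its home edge cannot be returned.

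The job of $z$ from the phase of that deletion has finished. If it finished after the deletion, $z$ was freed in Step 1 of that update. So $z$ received its current mate after this job finished, and that mate is one of its reserves.

As reserves are private, $u$ must have chosen $w$ as a hub. The recursive call $\mathit{seat}(z)$ uses reserves, so by the same argument it frees no rigid vertex. ∎

**Lemma 5.6.** *If all free vertices are flexible, then $\mathit{search}(u)$ finds a free neighbor whenever one exists.*

*Proof.* We first show that the present edges in the out-list of an open vertex $v$ are cached. Suppose $v$ was last opened in phase $r$. Its out-list in $\Sigma_{r-1}$ or $\Sigma_r$ was cached in phase $r-1$ or later. By Lemma 4.2(ii), so was every later addition to that list. These edges stay in the cache through phase $r+3$, which covers the time for which $v$ is open.

Let $x$ be a free neighbor of $u$. If $\{u,x\}$ is not in the current snapshot, it was cached at its recent insertion. Otherwise there are two cases.

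If $\ell(x)\ge\ell(u)$, the edge lies in $\mathrm{out}(u)$. As $u$ is flexible, either the edge is cached or $u$ watches $x$.

If $\ell(x)<\ell(u)$, the edge lies in $\mathrm{out}(x)$. As $x$ is flexible, either the edge is cached or $x$ watches $u$. Moreover $\ell(x)<h$, so $x$ has a home edge. Being free, it is away and appears in the table.

In every case, one of the three lookups succeeds. ∎

**Theorem 5.7.** *Fix a constant $\gamma\ge1$. Let an initially empty graph undergo at most $N^\gamma$ edge insertions and deletions, chosen by an oblivious adversary, where $N$ is a given upper bound on $n+m$. There is a randomized DMPC algorithm, using a coordinator and $O(\sqrt N)$ machines of $O(\sqrt N)$ words, for which the following holds with probability at least $1-N^{-\gamma}$. The matching is maximal after every update. Every update takes $O(1)$ rounds, with $O(1)$ active machines and $\tilde O(1)$ communication per round, and changes $O(1)$ matching edges. The mate of a vertex can be reported within the same bounds.*

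*Proof.* We verify Invariant 5.1, which holds initially.

At the start of a phase, $M$ does not change. Consider a vertex that turns from flexible to rigid at that moment; it is not large. If it were displaced, Lemma 5.3 would show that it was neither open nor in $\Phi$ at the end of the previous phase, a contradiction. So it is at home, and in particular matched.

During an update, a free rigid vertex has either just lost its mate or just become large. There are $O(1)$ such vertices, and the coordinator knows them. By Lemma 5.5, Step 3 matches all rigid vertices with $O(1)$ changes.

Step 4 frees no vertex. Suppose that an edge had two free endpoints afterwards. Since $M$ was maximal before the update, the edge is new or one of its endpoints lost a mate. So one endpoint searched while the other was free, contradicting Lemma 5.6. This proves the invariant.

Large vertices are rigid, so the degree reduction of Section 2 shows that $M$ is maximal in the input graph.

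An update makes $O(1)$ changes to $M$, $O(1)$ probes and cache queries, and $\tilde O(1)$ writes and cache insertions. Lemmas 2.1, 2.2 and 4.2 give the bounds on rounds, machines and communication. The memory bounds were shown in Sections 2 and 4 and in Lemma 5.4. A mate query is one probe. ∎

## 6 Discussion and Open Problems

The numbers of rounds, active machines and matching changes in Theorem 5.7 are optimal up to constant factors. The exponent in the polylogarithmic communication bound is large, and we have not tried to reduce it. All updates pass through the coordinator, so the concerns about a single point of failure raised in [12] apply here too.

*Open problems.* Can the communication be reduced to $O(1)$ words in the worst case while the matching stays maximal? Can our bounds be achieved against an adaptive adversary? Lemmas 4.1 and 5.2, among others, depend on obliviousness. Can they be extended to batches of updates, as studied in [11, 15]? Finally, our phases are long enough to visit every storage machine, while the coordinator stores a table whose size is close to the phase length. Machines with $N^\delta$ words, for $\delta<1/2$, would need a different approach.

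## References

[1] L. Arge. The buffer tree: A technique for designing batched external data structures. *Algorithmica*, 2003.

[2] S. Baswana, M. Gupta, S. Sen. Fully dynamic maximal matching in $O(\log n)$ update time. FOCS 2011.

[3] S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein, M. Sudan. Fully dynamic maximal independent set with polylogarithmic update time. FOCS 2019.

[4] A. Bernstein, S. Forster, M. Henzinger. A deamortization approach for dynamic spanner and dynamic maximal matching. SODA 2019.

[5] G. Blelloch, A. Brady. Parallel batch-dynamic maximal matching with constant work per update. arXiv:2503.09908, 2025.

[6] G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.

[7] M. Charikar, S. Solomon. Fully dynamic almost-maximal matching: Breaking the polynomial barrier for worst-case time bounds. arXiv:1711.06883; ICALP 2018.

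[8] J. Chuzhoy, S. Khanna, J. Song. A faster deterministic algorithm for fully dynamic maximal matching. arXiv:2605.00797, 2026.

[9] P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. STOC 1987.

[10] M. Ghaffari, A. Trygub. Parallel dynamic maximal matching. arXiv:2409.15476, 2024.

[11] L. Dhulipala, D. Durfee, J. Kulkarni, R. Peng, S. Sawlani, X. Sun. Parallel batch-dynamic graphs: Algorithms and lower bounds. SODA 2020.

[12] G. F. Italiano, S. Lattanzi, V. S. Mirrokni, N. Parotsidis. Dynamic algorithms for the massively parallel computation model. SPAA 2019; arXiv:1905.09175.

[13] S. Lattanzi, B. Moseley, S. Suri, S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. SPAA 2011.

[14] O. Neiman, S. Solomon. Simple deterministic algorithms for fully dynamic maximal matching. *ACM Transactions on Algorithms*, 2016.

[15] K. Nowicki, K. Onak. Dynamic graph algorithms with batch updates in the massively parallel computation model. SODA 2021.

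[16] J. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 1995.

[17] S. Solomon. Fully dynamic maximal matching in constant update time. FOCS 2016.

[18] S. Solomon. Local algorithms for bounded degree sparsifiers in sparse graphs. ITCS 2018.
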